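# Identifying the dictionary preferred by the elastic net

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic-net dictionary learning interpolates between subspace learning and sparse coding, and it has a convex induced form when the number of atoms is left free. At one end of the interpolation the principal components are optimal. At the other, it is optimal to store every sample as an atom. In between, even the number of atoms selected has been unknown. We show that when the data are random sparse combinations of $m$ incoherent atoms in $\mathbb{R}^d$, the elastic net selects exactly those atoms and their coefficients. The dictionary may be highly overcomplete, and $m$ is not supplied. Up to logarithmic factors, the result allows $d$ active atoms per sample and needs only $m$ samples. For well-conditioned overcomplete dictionaries with $s\ge\sqrt d$ active atoms per sample and enough samples, we also determine which mixing parameters work: up to logarithmic factors, the implied soft threshold must lie between $\sqrt{s/d}$ and $d/s$. The proof constructs a dual certificate and needs no explicit form for the induced regularizer.

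## 1. Introduction

Dictionary learning represents a data matrix $X\in\mathbb{R}^{d\times T}$ as a product $DH$ of a dictionary with $k$ columns, called atoms, and a matrix of coefficients. Le and White (2016) study induced dictionary learning models, in which regularizers on the two factors induce a convex regularizer on the product once $k$ is large enough. In such a model the regularizer decides how many atoms are used.

This decision is understood in two cases. With an $\ell_2$ norm on the rows of $H$, the singular value decomposition is optimal, so at most $d$ atoms are needed. With an $\ell_1$ norm, it is optimal to memorize the $T$ samples. Bach, Mairal and Ponce (2008) proposed mixing the two norms to avoid both outcomes. Le and White single out this elastic-net model as poorly understood. Its induced regularizer has no known efficiently computable form, and they leave open which inner dimension it prefers, suggesting a value between $d$ and $T$.

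We ask a more specific question. If the data were generated by $m$ atoms, does the elastic net prefer $m$ atoms, and are they the right ones? There are reasons for doubt. The quadratic term pulls the dictionary towards the principal components. The model is also free to replace an atom by many nearby copies, each adapted to a few samples. Nonetheless, we prove the following.

> On random sparse data from an incoherent dictionary, and over a wide range of mixing parameters, the generating factorization is the only optimal elastic-net factorization, apart from repeating atoms.

The statement is exact at a finite sample size and covers all inner dimensions at once. For a random dictionary it holds with $d/\mathrm{polylog}$ active atoms per sample and $m\cdot\mathrm{polylog}$ samples. The closest results we know for overcomplete dictionaries take $m$ as given. They prove local optimality with order $m^3s$ samples (Geng, Wang and Wright, 2011), or global optimality for a non-convex volume criterion with order $(m^2/d)\log(m^2/d)$ samples (Sun and Huang, 2025).

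We first define the model and show that, on general data, it can prefer far more than $T$ atoms (Section 2). We then prove the recovery theorem and a consequence for noisy data (Section 3), and show that the restrictions on the mixing parameter are needed (Section 4). We close with related work (Section 5) and limitations (Section 6). The probabilistic estimates are proved in the appendices.

## 2. Elastic-net dictionary learning

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a matrix $M$ and an index set $J$, $M_J$ consists of the columns in $J$.

### 2.1 The induced regularizer

We use the Euclidean norm on atoms and the elastic-net norm on rows of coefficients,
$$f(h)^2=\|h\|^2+\gamma\|h\|_1^2,\qquad \gamma>0 .$$
After rescaling the factors and the regularization weight, this is the model of Le and White with $\nu_D=1$ and $\gamma=(1-\nu_H)/\nu_H$. Define
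$$R_k(Z)=\min_{DH=Z}\ \frac12\sum_{j=1}^k\big(\|D_{:j}\|^2+f(H_{j:})^2\big)=\min_{DH=Z}\ \sum_{j=1}^k\|D_{:j}\|\,f(H_{j:}).$$
The limit $R=\lim_k R_k$ is a norm, it is attained with $k\le dT$, and
$$R(Z)=\max\{\langle G,Z\rangle:\ \|Gh\|\le f(h)\text{ for all }h\}\tag{1}$$
(Bach et al., 2008; Haeffele and Vidal, 2017, Proposition 2). A factorization is *optimal* if it attains $R(Z)$. The *preferred inner dimension* $k^*(Z)$ is the least $k$ with $R_k(Z)=R(Z)$.

### 2.2 The preferred inner dimension can exceed the number of samples

Neither the $\ell_2$ model nor the $\ell_1$ model ever needs more than $T$ atoms. Their mixture can, already for the vertices of a regular simplex.

**Proposition 1.** *Let $T\ge4$, $0<\gamma<1/(T-2)$ and $Z=I-\frac1T\mathbf 1\mathbf 1^\top\in\mathbb{R}^{T\times T}$. Then $k^*(Z)=T(T-1)/2$.*

**Proof.** For $G=\sqrt{1+2\gamma}\,Z$,
$$f(h)^2-\|Gh\|^2=\gamma\sum_{t\ne t'}\big(|h_th_{t'}|+h_th_{t'}\big)+\Big(\frac{1+2\gamma}{T}-\gamma\Big)\Big(\sum_t h_t\Big)^2 .$$
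This is non-negative, and it vanishes exactly on the multiples of the differences $e_t-e_{t'}$ of coordinate vectors. The factorization $Z=\frac1T\sum_{t<t'}(e_t-e_{t'})(e_t-e_{t'})^\top$ has cost $\langle G,Z\rangle$, so it is optimal by (1).

Each nonzero term of any optimal factorization must then satisfy $\langle D_{:j},GH_{j:}^\top\rangle=\|D_{:j}\|f(H_{j:})$. Hence both of its factors are multiples of the same $e_t-e_{t'}$. All off-diagonal entries of $Z$ are nonzero, so every pair must occur. ∎

Some assumption on the data is therefore needed to obtain a compact dictionary.

### 2.3 Data generated by a dictionary

Write $L=\log T$, and assume $L\ge2$.

**Assumption 1.** *The matrix $A\in\mathbb{R}^{d\times m}$, with $d\le m$, has unit columns $a_i$ and coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The entries of $B\in\mathbb{R}^{m\times T}$ are independent. Each is zero with probability $1-\theta$ and is otherwise a copy of a symmetric variable $\xi$ with $\mathbb{E}\xi^2=1$ and $0<|\xi|\le L$. Finally, $\theta m\ge1$.*

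Gaussian coefficients are covered by truncating at $L/2$ and rescaling, at an additional failure probability of at most $2mTe^{-L^2/8}$.

Let $b^i\in\mathbb{R}^T$ be row $i$ of $B$, with support $\Omega_i$. Let $b_t\in\mathbb{R}^m$ be column $t$, with support $S_t$. The expected sizes of these supports are $n=\theta T$ and $s=\theta m$. Put $\bar\xi=\mathbb{E}|\xi|\in[1/L,1]$, and define
$$\kappa=\mu+\theta\|A\|^2+\frac mT,\qquad \tau=\gamma n\bar\xi .$$
The number $\kappa$ measures the difficulty of the instance. The number $\tau$ is the mixing parameter on its natural scale: the gradient of $\frac12f^2$ at $b^i$ has entries close to $B_{it}+\tau\operatorname{sgn}B_{it}$ on $\Omega_i$, so $\tau$ acts as a soft threshold.

An atom can always be repeated at no cost. We call $(D,H)$ a *splitting* of $(A,B)$ if each nonzero term $D_{:j}H_{j:}$ is a positive multiple of some $a_i(b^i)^\top$, and the multiples belonging to each $i$ sum to one.

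## 3. The generating dictionary is the only global minimum

### 3.1 Theoretical result for the induced form

**Theorem 2 (Exact recovery).** *There is an absolute constant $C_0$ with the following property. If Assumption 1 holds and*
$$L^{C_0}\sqrt\kappa\ \le\ \tau\ \le\ L^{-C_0}\kappa^{-1},\tag{2}$$
*then, with probability at least $1-1/T$, $R(AB)=\sum_if(b^i)$ and every optimal factorization of $AB$ is a splitting of $(A,B)$. In particular, $k^*(AB)=m$.*

For a dictionary with independent, uniformly random unit columns, typically $\mu=O(\sqrt{\log m/d})$ and $\|A\|^2=O(m/d)$. If $T$ is polynomial in $d$, then $\tau=1$ satisfies (2) as soon as
$$s\le d/\mathrm{polylog}(T)\qquad\text{and}\qquad T\ge m\cdot\mathrm{polylog}(T).$$
Only the logarithms can be improved here. A sample with more than $d$ active atoms does not determine its coefficients. If $T<m$, then $x^\top B=0$ for some $x\ne0$, and every dictionary $A+ax^\top$ produces the same data from the same coefficients.

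**Conventions.** We write $x\lesssim y$ if $x\le L^Cy$ for an absolute constant $C$ that does not depend on $C_0$. The constant $C_0$ is chosen last. With $\varepsilon=(1+\tau)\sqrt\kappa$, condition (2) gives
$$\frac1T\le\frac1n\le\frac sn\le\kappa\le L^{-C_0},\qquad \theta\le\kappa,\qquad \varepsilon+\varepsilon^2\le6L^{-C_0/2}\tau .\tag{3}$$
In particular, $T$ may be assumed larger than any absolute constant. Concentration bounds are applied with failure probability at most $T^{-10}$, and at most $T^4$ times in total. "With high probability" refers to the event that they all hold.

Define
$$\Gamma=\tau^2/\gamma=n\tau\bar\xi,\qquad F^2=n+\Gamma,\qquad \tau_i=\gamma\|b^i\|_1,\qquad \rho_i=F/f(b^i).$$
By Bernstein's inequality, with high probability each of
$$|\Omega_i|/n,\qquad \|b^i\|^2/n,\qquad \tau_i/\tau,\qquad \rho_i\tag{4}$$
differs from $1$ by $\lesssim n^{-1/2}$, for all $i$. With $\operatorname{sgn}0=0$, set
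$$V_{it}=B_{it}+\tau\operatorname{sgn}B_{it},\qquad \tilde V_{it}=\rho_i\big(B_{it}+\tau_i\operatorname{sgn}B_{it}\big),$$
and let $v_t$ be column $t$ of $V$.

Our certificate for (1) is, up to scale, a perturbation of $AV$. The first lemma provides a perturbation that meets the first-order optimality conditions exactly. It is proved in Appendix B.

**Lemma 3.** *With high probability there is a matrix $G=[g_1,\dots,g_T]$ such that*

1. *$\langle a_i,g_t\rangle=\tilde V_{it}$ for $t\in\Omega_i$, and $|\langle a_i,g_t\rangle|\lesssim\varepsilon$ for $t\notin\Omega_i$;*
2. *$Gb^i$ is a multiple of $a_i$, for every $i$;*
3. *$\|(G-AV)_J\|\lesssim\varepsilon\sqrt n$ whenever $|J|\le2n$;*
4. *$\|g_t\|\lesssim(1+\tau)\sqrt s$ for every $t$.*

The second lemma controls $AV$ in every direction. For $q\in\mathbb{R}^T$ and $\beta\ge0$, let
$$\operatorname{ex}_\beta(q)=\Big(\sum_t(|q_t|-\beta)_+^2\Big)^{1/2}.$$
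This is the distance from $q$ to the cube $[-\beta,\beta]^T$, so $\operatorname{ex}_{\beta+\beta'}(q+q')\le\operatorname{ex}_\beta(q)+\operatorname{ex}_{\beta'}(q')$. Also $\langle q,h\rangle\le\operatorname{ex}_\beta(q)\|h\|+\beta\|h\|_1$. By Cauchy–Schwarz, the dual norm $f^*$ therefore satisfies
$$f^*(q)^2\le\operatorname{ex}_\beta(q)^2+\beta^2/\gamma\qquad\text{for every }\beta\ge0.\tag{5}$$

**Lemma 4.** *With high probability, the following hold.*

1. *For $r\in\{0.9,1\}$ and every unit $u$ with $\|A^\top u\|_\infty\le r$,*
$$\operatorname{ex}_{(r+0.01)\tau}(V^\top A^\top u)-\sqrt n\lesssim\varepsilon\sqrt n .$$
2. *For every $i$ and every unit $w\perp a_i$, $\ \sum_{t\in\Omega_i}\langle w,Av_t\rangle^2\lesssim\varepsilon^2n$.*

The proof is in Appendix C.

**Proof of Theorem 2.** For a unit vector $u$, let $\Delta(u)=1-\max_i\langle a_i,u\rangle^2$. This is the squared sine of the angle from $u$ to the nearest generating atom, up to sign. We show that the matrix of Lemma 3 satisfies
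$$f^*(G^\top u)^2\le F^2-0.1\,\Gamma\,\Delta(u)\qquad\text{for every unit }u.\tag{6}$$

*Step 1: passing from $AV$ to $G$.* By Lemma 3(3), the $\lceil n\rceil$ entries of $(G-AV)^\top u$ of largest magnitude have Euclidean norm $\lesssim\varepsilon\sqrt n$. The remaining entries are therefore $\lesssim\varepsilon$ in magnitude, and hence at most $0.01\tau$. So
$$\operatorname{ex}_{0.01\tau}\big((G-AV)^\top u\big)\lesssim\varepsilon\sqrt n .$$
By (3), $n(\varepsilon+\varepsilon^2)\le6L^{1-C_0/2}\Gamma$. For large $C_0$, Lemmas 3(3) and 4 thus give
$$\operatorname{ex}_{(r+0.02)\tau}(G^\top u)^2\le n+0.01\Gamma\qquad\text{if }\|A^\top u\|_\infty\le r,\ r\in\{0.9,1\},\tag{7}$$
$$\sum_{t\in\Omega_i}\langle w,g_t\rangle^2\le0.01\Gamma\qquad\text{for unit }w\perp a_i.\tag{8}$$

*Step 2: directions far from all atoms.* Suppose $\|A^\top u\|_\infty\le0.9$. Taking $\beta=0.92\tau$ in (5) and using (7),
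$$f^*(G^\top u)^2\le n+0.01\Gamma+0.92^2\,\Gamma\le F^2-0.1\Gamma .$$

*Step 3: directions near an atom.* Otherwise, after changing the sign of $u$ if needed, write $u=ca_i+zw$. Here $c=\|A^\top u\|_\infty>0.9$, $z=\sqrt{\Delta(u)}<0.44$, and $w\perp a_i$ is a unit vector. Let $q=G^\top u$ and $\beta=c\rho_i\tau_i$.

For $t\in\Omega_i$, Lemma 3(1) gives
$$(|q_t|-\beta)_+\le|q_t-\beta\operatorname{sgn}B_{it}|=|c\rho_iB_{it}+z\langle w,g_t\rangle| .$$
When we square and sum, the cross term is a multiple of $\langle w,Gb^i\rangle$, which is zero by Lemma 3(2). By (8), these $t$ contribute at most $c^2\rho_i^2\|b^i\|^2+0.01z^2\Gamma$ to $\operatorname{ex}_\beta(q)^2$.

For $t\notin\Omega_i$, we have $\beta-c|\langle a_i,g_t\rangle|\ge0.8\tau\ge1.02z\tau$. Hence
$$(|q_t|-\beta)_+\le z\big(|\langle w,g_t\rangle|-1.02\tau\big)_+ .$$
By (7) with $r=1$, these $t$ contribute at most $z^2(n+0.01\Gamma)$.

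Finally, $c^2\rho_i^2\|b^i\|^2+\beta^2/\gamma=c^2\rho_i^2f(b^i)^2=c^2F^2$. So (5) gives
$$f^*(q)^2\le c^2F^2+z^2(n+0.02\Gamma)=F^2-0.98\,\Gamma\,\Delta(u).$$
This completes the proof of (6).

*Step 4: optimality and uniqueness.* Put $\hat G=G/F$ and $c_\tau=0.05\,\Gamma/F^2$. By Lemma 3(1), $\langle a_i,\hat Gb^i\rangle=f(b^i)$, so $\langle\hat G,AB\rangle=\sum_if(b^i)$. For any pair $(D,H)$, discard the zero terms and write
$$p_j=\|D_{:j}\|f(H_{j:}),\qquad u_j=D_{:j}/\|D_{:j}\| .$$
Then (6) gives
$$\langle\hat G,DH\rangle\le\sum_jp_j\big(1-c_\tau\Delta(u_j)\big).\tag{9}$$
Thus every factorization of $AB$ costs at least $\sum_if(b^i)$, which is the cost of $(A,B)$.

In an optimal factorization, (9) forces $\Delta(u_j)=0$ for all $j$. After rescaling a term, we may assume $D_{:j}=a_i$. Equality then requires $\langle\hat G^\top a_i,H_{j:}\rangle=f(H_{j:})$. Since $f^2$ is strictly convex, a nonzero linear functional attains its norm on only one ray. So $H_{j:}$ is a positive multiple of $b^i$.

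Let $\pi_i$ be the sum of the multiples belonging to $i$. Then $A\operatorname{diag}(\pi)B=AB$. Each $A_{S_t}$ is injective (Appendix A), and each $i$ belongs to some $S_t$. Hence $\pi_i=1$ for all $i$. ∎

### 3.2 Theoretical result for the least-squares objective

The decay in (6) also controls the penalized problem. For $X=AB+N$, consider
$$\tfrac12\|X-DH\|_F^2+\tfrac\alpha2\sum_{j=1}^k\big(\|D_{:j}\|^2+f(H_{j:})^2\big).\tag{10}$$

**Corollary 5 (Noisy data).** *On the event of Theorem 2, let $N\ne0$ be arbitrary and let $\alpha=\|N\|_F/\sqrt{m(1+\tau)}$. For every $k\ge m$, every global minimizer of (10) satisfies*
$$\frac{1}{R(AB)}\sum_jp_j\,\Delta(u_j)\ \lesssim\ \Big(1+\frac1\tau\Big)\frac{\|N\|_F}{\|B\|_F}.$$

**Proof.** Let $Y=X-DH$. Comparison with a suitably rescaled $(A,B)$ gives
$$\tfrac12\|Y\|_F^2+\alpha\sum_jp_j\le\tfrac12\|N\|_F^2+\alpha\langle\hat G,AB\rangle .$$
Substituting $AB=DH+Y-N$ and applying (9),
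$$\alpha c_\tau\sum_jp_j\Delta(u_j)\le\tfrac12\|N\|_F^2-\tfrac12\|Y\|_F^2+\alpha\langle\hat G,Y-N\rangle\le\tfrac12\|N-\alpha\hat G\|_F^2 .$$
Since $n(1+\tau)\lesssim F^2$, Lemma 3(4) gives $\|\hat G\|_F^2\lesssim m(1+\tau)$. The right side is therefore $\lesssim\|N\|_F^2$. The claim follows from $1/c_\tau\lesssim1+1/\tau$, $R(AB)\ge mF/2$ and $\|B\|_F^2\le2mn$. ∎

So for small noise, little weight is placed on atoms away from the generating ones. The bound does not grow with $k$, and the noise may depend on the data.

## 4. Selecting the mixing parameter

Condition (2) excludes both small and large values of $\tau$. We now show that recovery does fail at both ends.

**Proposition 6.** *Suppose Assumption 1 holds, $\kappa\le L^{-C_0}$ and $s\ge L^2$. With probability at least $1-1/T$, every $\gamma>0$ for which $R(AB)=\sum_if(b^i)$ satisfies*
$$\tau\le128\min\{d/s,\ T/m\}.$$
*If the smallest eigenvalue $\lambda$ of $AA^\top$ is at least $4$, every such $\gamma$ also satisfies $\tau\ge\frac14\sqrt{\theta\lambda}$.*

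**Proof.** We work on the event that (4) holds and that $\|A_{S_t}\|^2\le2$ and $|S_t|\ge s/2$ for all $t$. The last two bounds come from Appendix A and Chernoff's inequality. The event can be chosen independently of $\gamma$.

Let $G$ attain the maximum in (1) for $Z=AB$. Then $\langle a_i,Gb^i\rangle=f(b^i)$ for each $i$, so $G^\top a_i$ is a subgradient of $f$ at $b^i$. That is,
$$\langle a_i,g_t\rangle=\tilde V_{it}/F\quad(t\in\Omega_i),\qquad |\langle a_i,g_t\rangle|\le\rho_i\tau_i/F\quad(t\notin\Omega_i).\tag{11}$$

*Upper bound.* Since $\|A\|^2\ge m/d$, both $d/s$ and $T/m$ are at least $1$. So we may assume $\tau\ge1$, and then $F^2\le2n\tau$. By (11),
$$\|g_t\|^2\ge\tfrac12\|A_{S_t}^\top g_t\|^2\ge\frac{s\tau^2}{8F^2}\ge\frac{s\tau}{16n}.$$

The non-negative function $f(h)^2-\|Gh\|^2$ vanishes at $b^i$. On vectors near $b^i$ with support $\Omega_i$, it is the quadratic form with matrix $I+\gamma\sigma\sigma^\top-G_{\Omega_i}^\top G_{\Omega_i}$, where $\sigma$ is the sign vector of $b^i$ on $\Omega_i$. This matrix is therefore positive semi-definite.

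It follows that the largest eigenvalue of $G_{\Omega_i}^\top G_{\Omega_i}$ is at most $1+\gamma|\Omega_i|$ and the others are at most $1$. At most $\min\{d,|\Omega_i|\}$ of them are nonzero. Using $n/2\le|\Omega_i|\le2n$ and $\gamma n\le L\tau$,
$$\frac{s\tau}{32}\le\sum_{t\in\Omega_i}\|g_t\|^2\le2\min\{d,n\}+2L\tau .$$
For large $T$ we have $2L\le s/64$. Since $n/s=T/m$, the bound follows.

*Lower bound.* By (11),
$$\lambda\|g_t\|^2\le\|A^\top g_t\|^2\le2\|g_t\|^2+2m\tau^2/F^2 .$$
Hence $\|G\|_F^2\le4Tm\tau^2/(\lambda F^2)$. On the other hand,
$$\|G\|_F^2\ge\tfrac12\sum_t\|A_{S_t}^\top g_t\|^2\ge\frac{mn}{4F^2}.$$
Together these give $\tau^2\ge\theta\lambda/16$. ∎

Consider a random dictionary with $m/d$ larger than a suitable constant, so that all eigenvalues of $AA^\top$ are of order $m/d$. If $s\ge\sqrt{d\log m}$ and $T\ge md/s$, then $\kappa$ is of order $s/d$. Theorem 2 and Proposition 6 then agree up to logarithmic factors, and the range of recovery is
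$$\sqrt{s/d}\ \ll\ \tau\ \ll\ d/s .$$

Since $\tau=\gamma\theta T\bar\xi$, the mixing parameter should be scaled with the number of samples, with $1-\nu_H$ proportional to $1/T$. To choose it, one needs to know $\theta$ only up to the width of this range.

## 5. Related work

The elastic-net model is due to Bach et al. (2008). They identified the memorizing solution of the $\ell_1$ model and listed consistency results for their convex formulation as future work. Haeffele and Vidal (2017) and Le and White (2016) study when a local minimum of the factored problem is global. These results do not describe the global minimum. Dorrell (2026) revisits the memorizing limit in the context of sparse autoencoders. We know of no earlier recovery theorem for the elastic-net induced regularizer.

Most identifiability results for $\ell_1$ objectives are local and fix the number of atoms. Gribonval and Schnass (2010) treat square dictionaries. Geng et al. (2011) treat incoherent overcomplete dictionaries, with sparsity $O(1/\mu)$ and order $m^3s$ samples. Gribonval, Jenatton and Bach (2015) allow noise and outliers.

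Global results have been obtained by adding a volume term to the objective, for square dictionaries by Hu and Huang (2023) and for overcomplete ones by Sun and Huang (2025). These make different assumptions on the dictionary and take $m$ as given. Sulam, You and Zhu (2022) obtain approximate recovery when the learned dictionary has too many atoms. Theorem 2 is exact, determines $m$, and has a sample size nearly linear in $m$.

A separate line of work gives provable algorithms (Spielman, Wang and Wright, 2012; Arora, Ge and Moitra, 2014; Barak, Kelner and Steurer, 2015; Novikov and White, 2023). These come with running-time bounds, which our result does not.

Several tools in our proof are borrowed. Certificates that decay quadratically away from the true atoms are standard in super-resolution (Candès and Fernandez-Granda, 2014). Appendix B uses the golfing scheme of Gross (2011), and Geng et al. (2011) used a related construction for their local analysis. Appendix C uses the chaining argument of Rudelson and Vershynin (2008).

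## 6. Conclusion and Discussion

We asked which dictionary the elastic net prefers. On general data it may need quadratically many atoms. On random sparse data, with the mixing parameter in the range (2), it selects the generating dictionary and therefore the generating inner dimension. A convex induced model can thus identify an overcomplete dictionary with nearly optimal sparsity and sample size.

The result is limited in two ways. First, it describes global minima. We do not show that they can be computed efficiently, or that alternating minimization reaches them. Second, the conditions are not fully sharp. We have not optimized the powers of $\log T$. Proposition 6 also does not show that the term $\mu$ in (2) is needed in its present form, or that $m/T$ is needed at the lower end.

## Appendix A. Concentration bounds and typical supports

We use three known inequalities, in the following forms.

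- **Matrix Bernstein** (Tropp, 2012). Let $Y_t$ be independent matrices with dimensions at most $T^2$ and $\|Y_t\|\le M$. Suppose $\sum_t\mathbb{E}Y_tY_t^\top$ and $\sum_t\mathbb{E}Y_t^\top Y_t$ have norm at most $v$. Then $\|\sum_t(Y_t-\mathbb{E}Y_t)\|\le C(\sqrt{vL}+ML)$ with probability at least $1-T^{-12}$.
- **Convex concentration** (Talagrand; see Ledoux and Talagrand, 1991). A convex $\omega$-Lipschitz function of independent uniform signs exceeds its mean by $x\omega$ with probability at most $Ce^{-cx^2}$.
- **Random submatrices** (Tropp, 2008; see Candès and Plan, 2009, Theorem 3.2). Let $A$ have $p$ unit columns and coherence $\mu$, with $\theta\|A\|^2\le1/4$. Let $S$ contain each index independently with probability $\theta$. Then, for $q=2\log p$,
$$\big(\mathbb{E}\|A_S^\top A_S-I\|^q\big)^{1/q}\le C\big(\mu\log p+\sqrt{\theta\|A\|^2\log p}\big).$$

The rest of this appendix uses only Assumption 1 and $\kappa\le L^{-C_0}$. Call $S\subseteq\{1,\dots,m\}$ *good* if
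$$|S|\le L^{C_1}s\qquad\text{and}\qquad\|A_{S\cup\{j\}}^\top A_{S\cup\{j\}}-I\|\le L^{C_1}\sqrt\kappa\quad\text{for all }j .$$
Subsets of good sets are good.

For a suitable absolute constant $C_1$, a random support is good with probability at least $1-T^{-10}$. To see this, append orthonormal columns in new coordinates until $A$ has $T$ columns. This changes neither $\mu$ nor $\|A\|$. The submatrix bound and Markov's inequality give $\|A_S^\top A_S-I\|\lesssim\sqrt\kappa$. Bernstein's inequality gives $|S|\lesssim s$ and $\sum_{i\in S\setminus\{j\}}\langle a_i,a_j\rangle^2\lesssim\kappa$ for all $j$. So with high probability every $S_t$ is good.

Let $P_S$ be the orthogonal projection onto the range of $A_S$, and let $Q_S=I-P_S$ and $Q_t=Q_{S_t}$. We take $C_0$ large enough that $L^{C_1}\sqrt\kappa\le1/2$. For good $S$, the matrix $A_S$ is then injective, and
$$\|A_S\|^2\le2,\qquad P_S\preceq2A_SA_S^\top,\qquad\|P_Sa_j\|^2\lesssim\kappa\quad(j\notin S).\tag{12}$$

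## Appendix B. Proof of Lemma 3

We start from a matrix that satisfies the equalities in part 1. We then add corrections that preserve those equalities and enforce part 2.

### B.1 Conditioning on the magnitudes

Divide the samples into $2\ell$ batches of nearly equal size, where $\ell=\lceil10L\rceil$. Group them into two halves of $\ell$ batches each.

When $A_S$ is injective, let $a_i^S$, for $i\in S$, be the columns of $A_S(A_S^\top A_S)^{-1}$. Put
$$z_{it}=B_{it}V_{it}\,(a_i^{S_t}-a_i)$$
if $i\in S_t$ and $S_t\setminus\{i\}$ is good, and $z_{it}=0$ otherwise. Below, $S$ inside an expectation denotes an independent random support.

By matrix Bernstein, with high probability, for every $i$, every batch $\mathcal I$ and each half $\mathcal K$,
$$\Big\|\frac1{\theta|\mathcal I|}\sum_{t\in\mathcal I}B_{it}^2Q_t-\mathbb{E}Q_{S\cup\{i\}}\Big\|\lesssim\frac1{\sqrt n},\qquad\Big\|\frac1n\sum_{t\in\mathcal K}(z_{it}-\mathbb{E}z_{it})\Big\|\lesssim\frac{1+\tau}{\sqrt n}.\tag{13}$$
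Here we used that $B_{it}^2Q_t$ and $z_{it}$ are nonzero with probability at most $\theta$, and have norms $\lesssim1$ and $\lesssim1+\tau$.

The bounds (4) and (13), and the goodness of all $S_t$, depend only on the magnitudes $|B_{it}|$. We fix magnitudes for which they hold. What remains random is a family of independent uniform sign vectors $\sigma_t\in\{\pm1\}^m$, with $B_{it}=|B_{it}|\sigma_{it}$. Expectation over the signs is written $\mathbb{E}_\sigma$.

For $E=[e_1,\dots,e_T]\in\mathbb{R}^{d\times T}$ and $W=[w_1,\dots,w_m]\in\mathbb{R}^{d\times m}$, define
$$\|E\|_\diamond=\max\Big\{\max_{i,t}|\langle a_i,e_t\rangle|,\ \max_t\frac{\|e_t\|}{\sqrt s},\ \max_{|J|\le2n}\frac{\|E_J\|}{\sqrt n}\Big\},\qquad\|W\|_\star=\max_t\|W_{S_t}\| .$$
Then $\|E\|_\diamond\le\|E\|_F$ and
$$\max_i\|w_i\|\le\|W\|_\star\lesssim\sqrt s\,\max_i\|w_i\| .\tag{14}$$

Let $\mathcal W=\{W:w_i\perp a_i\text{ for all }i\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. By (12) and (14), $\|\Pi W\|_\star\le3\|W\|_\star$.

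Call $E$ *admissible* if $A_{S_t}^\top e_t=0$ for all $t$. Adding an admissible matrix preserves the equalities in part 1. Moreover, $EB^\top\in\mathcal W$ for admissible $E$.

### B.2 Two estimates

**Lemma 7.** *Let $e_t=C_t\sigma_t$, where the $C_t\in\mathbb{R}^{d\times m}$ are fixed, vanish outside the columns $S_t$, and satisfy $\|C_t\|\le\omega$. With high probability,*
$$\|E\|_\diamond\lesssim\omega,\qquad \tfrac1n\big\|EB^\top-\mathbb{E}_\sigma(EB^\top)\big\|_\star\lesssim\omega\sqrt\kappa .$$

**Proof.** Hoeffding's inequality gives $|\langle a_i,e_t\rangle|\lesssim\omega$. Also $\|e_t\|\le\omega\sqrt{|S_t|}\lesssim\omega\sqrt s$.

For a fixed unit $x\in\mathbb{R}^T$, the quantity $\|Ex\|$ is a convex $\omega$-Lipschitz function of the signs, with mean $\lesssim\omega\sqrt s$. Take $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor2n\rfloor$, with at most $(5T)^{2n}$ points in total. Convex concentration and a union bound give $\|E_J\|\lesssim\omega(\sqrt s+\sqrt n)\le2\omega\sqrt n$ for all $|J|\le2n$. This proves the first bound.

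For the second, fix one of the supports $S'=S_{t'}$. Let $x_t$ be the restriction of $b_t$ to $S'$, and let $Y_t=e_tx_t^\top$. Then $\|Y_t\|\lesssim\omega s$, and
$$\sum_t\mathbb{E}_\sigma Y_tY_t^\top=\sum_t\|x_t\|^2C_tC_t^\top,\qquad\sum_t\mathbb{E}_\sigma Y_t^\top Y_t\preceq\omega^2\max_t|S_t|\cdot\operatorname{diag}\big(\|b^i\|^2\big)_{i\in S'} .$$
Both have norm $\lesssim\omega^2sn$. Matrix Bernstein bounds the deviation by $\lesssim\omega(\sqrt{sn}+s)\le2\omega n\sqrt\kappa$. ∎

The second estimate concerns averages over the support. Let $W\in\mathbb{R}^{d\times m}$ be arbitrary and let $c_i(S)$ be scalars. Then
$$\Big\|\Big[\mathbb{E}\big(P_Sw_i+c_i(S)Q_Sa_i\,;\ S\text{ good}\big)\Big]_{i\le m}\Big\|_\star\le2\kappa\|W\|_\star+2\max_{i,\ S\text{ good}}|c_i(S)| .\tag{15}$$
Indeed, $\mathbb{E}(P_S;S\text{ good})\preceq2\theta AA^\top$ by (12). The columns $S_t$ of the second term form an average of the matrices $Q_SA_{S_t}\operatorname{diag}(c_i(S))_{i\in S_t}$.

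### B.3 The initial matrix

Define $G^0$ by $g_t^0=\sum_{i\in S_t}\tilde V_{it}\,a_i^{S_t}$. It satisfies the equalities in part 1.

By (4), $|\tilde V_{it}-V_{it}|\lesssim(1+\tau)/\sqrt n$. By goodness, $\|(A_{S_t}^\top A_{S_t})^{-1}-I\|\lesssim\sqrt\kappa$. So Lemma 7 applies to $G^0-AV$ with $\omega\lesssim\varepsilon$, and
$$\|G^0-AV\|_\diamond\lesssim\varepsilon .\tag{16}$$

For each half $\mathcal K$, define the residual
$$W^{\mathcal K}=\Pi\Big(\frac1n\sum_{t\in\mathcal K}g_t^0b_t^\top\Big).$$
It depends only on the signs in $\mathcal K$. We claim that
$$\|W^{\mathcal K}\|_\star\lesssim\varepsilon .\tag{17}$$
Lemma 7, with $\omega\lesssim1+\tau$, gives this bound for $W^{\mathcal K}-\mathbb{E}_\sigma W^{\mathcal K}$. It remains to bound the mean.

Before projection, column $i$ of the mean is $\frac1n\sum_{t\in\mathcal K\cap\Omega_i}B_{it}\tilde V_{it}a_i^{S_t}$. By (13), up to a multiple of $a_i$ and an error $\lesssim(1+\tau)/\sqrt n$, this equals
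$$\frac1n\sum_{t\in\mathcal K}\mathbb{E}z_{it}=\frac{|\mathcal K|}{T}\cdot\frac{1+\tau\bar\xi}{1-\theta}\ \mathbb{E}\big(a_i^{S\cup\{i\}}-a_i\,;\ S\text{ good},\ i\notin S\big).$$
By (14), the errors contribute $\lesssim\varepsilon$ to the $\star$-norm.

For good $S$ and $i\notin S$, we have $a_i^{S\cup\{i\}}=Q_Sa_i/\|Q_Sa_i\|^2$. Hence
$$a_i^{S\cup\{i\}}-a_i=-P_Sa_i+c_i(S)Q_Sa_i,\qquad 0\le c_i(S)=\|Q_Sa_i\|^{-2}-1\lesssim\kappa .$$
For $i\in S$, set $c_i(S)=0$. The right side is then $-a_i$, which $\Pi$ removes. So we may drop the restriction $i\notin S$ and apply (15) with $W=-A$. This bounds the main term by $\lesssim(1+\tau)\kappa\le\varepsilon$, and proves (17).

### B.4 Reducing the residual

Let $W\in\mathcal W$ be independent of the signs in a batch $\mathcal I$. Define an admissible matrix $E$ and a new residual by
$$e_t=-\frac{T}{|\mathcal I|}Q_tWb_t\ \ (t\in\mathcal I),\qquad e_t=0\ \ (t\notin\mathcal I),\qquad W^+=W+\tfrac1nEB^\top\in\mathcal W .$$
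Conditionally on $W$, Lemma 7 applies with $\omega\lesssim\|W\|_\star$. Averaging over the signs in $\mathcal I$,
$$\mathbb{E}_\sigma w_i^+=w_i-\frac1{\theta|\mathcal I|}\sum_{t\in\mathcal I}B_{it}^2Q_tw_i .$$
By (13), this differs from $\mathbb{E}P_{S\cup\{i\}}w_i$ by $\lesssim\|w_i\|/\sqrt n$.

For good $S$, we have $P_{S\cup\{i\}}w_i=P_Sw_i+c_i(S)Q_Sa_i$. Here $c_i(S)=0$ if $i\in S$. Otherwise, because $w_i\perp a_i$,
$$|c_i(S)|=\frac{|\langle P_Sa_i,w_i\rangle|}{\|Q_Sa_i\|^2}\lesssim\sqrt\kappa\,\|w_i\| .$$
Supports that are not good contribute at most $T^{-10}\|w_i\|$ to column $i$. Therefore (14) and (15) give
$$\|\mathbb{E}_\sigma W^+\|_\star\lesssim\sqrt\kappa\,\|W\|_\star\qquad\text{for every }W\in\mathcal W.\tag{18}$$
Together with Lemma 7, this shows that, for large $C_0$ and with high probability,
$$\|W^+\|_\star\le e^{-1}\|W\|_\star,\qquad\|E\|_\diamond\lesssim\|W\|_\star .$$

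For each half $\mathcal K$, start from $W^{\mathcal K}$ and apply this step with the $\ell$ batches of the other half, one after another. At each step the residual is independent of the signs in the current batch.

Let $E^1$ be the sum of all $2\ell$ corrections. It is admissible, and $\|E^1\|_\diamond\lesssim\varepsilon$ by (17) and a geometric sum. The remaining residual $W^1=\frac1n\Pi\big((G^0+E^1)B^\top\big)$ satisfies $\|W^1\|_\star\lesssim T^{-10}\varepsilon$.

### B.5 Removing the residual

Consider the operator
$$\mathcal M(W)=\frac1n\sum_tQ_tWb_tb_t^\top$$
on $\mathcal W$. Its summands are independent and positive semi-definite, with norms at most $\|b_t\|^2/n\lesssim\kappa$.

Applying (18) to matrices with one nonzero column, and averaging over the batches, gives $\|\mathbb{E}_\sigma\mathcal M-I\|\lesssim\sqrt\kappa$. Matrix Bernstein then gives $\|\mathcal M-\mathbb{E}_\sigma\mathcal M\|\lesssim\sqrt\kappa$. So $\mathcal M\succeq\frac14I$ with high probability.

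Let $E^2$ have columns $-Q_t\mathcal M^{-1}(W^1)b_t$. It is admissible, $\frac1nE^2B^\top=-W^1$, and
$$\|E^2\|_F^2=n\langle\mathcal M^{-1}(W^1),W^1\rangle\le4nm\|W^1\|_\star^2\lesssim\varepsilon^2 .$$

Set $G=G^0+E^1+E^2$. It satisfies the equalities in part 1, and $\Pi(GB^\top)=0$, which is part 2. By (16), $\|G-AV\|_\diamond\lesssim\varepsilon$. This gives part 3, and also part 4 because $\|Av_t\|\lesssim(1+\tau)\sqrt s$. Finally, if $t\notin\Omega_i$, then $\|A_{S_t}^\top a_i\|\lesssim\sqrt\kappa$, so Hoeffding's inequality gives $|\langle a_i,Av_t\rangle|\lesssim\varepsilon$. This completes part 1. ∎

## Appendix C. Proof of Lemma 4

Here the magnitudes are random again. We first reduce to a bound in expectation.

**Lemma 8.** *Let $y_1,\dots,y_T\in\mathbb{R}^d$ be independent, with $d\le T$ and $\|y_t\|\le M$. Let $U$ be a subset of the unit ball, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Define*
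$$\Sigma^2=\sup_{u\in U}\sum_t\psi(\langle u,y_t\rangle)^2,\qquad\Sigma_0^2=\sup_{u\in U}\sum_t\mathbb{E}\,\psi(\langle u,y_t\rangle)^2 .$$
*Then $\Sigma\le\Sigma_0+CML^{3/2}$ with probability at least $1-T^{-10}$.*

**Proof.** We may assume $0\in U$. Let $Y$ be the supremum over $U$ of the absolute difference between the two sums, so that $\Sigma^2\le\Sigma_0^2+Y$. Write $\|Y\|_{(L)}=(\mathbb{E}Y^L)^{1/L}$.

By symmetrization, $\|Y\|_{(L)}$ is at most twice the same norm of
$$\sup_{u\in U}\Big|\sum_t\zeta_t\,\psi(\langle u,y_t\rangle)^2\Big|,$$
where the $\zeta_t$ are independent signs. Given the $y_t$, this process has subgaussian increments for the metric $2\Sigma\|u-u'\|_y$, where $\|u\|_y=\max_t|\langle u,y_t\rangle|$.

Let $\mathcal N(\delta)$ be the covering number of the unit ball in $\|\cdot\|_y$. For $\delta\le M$, the dual Sudakov inequality (Ledoux and Talagrand, 1991) and the volume bound give
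$$\log\mathcal N(\delta)\le\min\{CM^2L/\delta^2,\ T\log(3M/\delta)\}.$$
Splitting Dudley's entropy integral at $\delta=M/\sqrt T$ bounds it by $CML^{3/2}$. The moment form of Dudley's inequality adds a term of order $\sqrt L$ times the diameter, which is smaller. So, with $\Lambda=CML^{3/2}$,
$$\|Y\|_{(L)}\le\Lambda\|\Sigma\|_{(L)}\le\Lambda\big(\Sigma_0+\|Y\|_{(L)}^{1/2}\big).$$
Hence $\|Y\|_{(L)}\le2\Lambda\Sigma_0+\Lambda^2$. By Markov's inequality, $Y\le e^{10}(2\Lambda\Sigma_0+\Lambda^2)$ with probability at least $1-T^{-10}$. On this event, $\Sigma\le\Sigma_0+e^{10}\Lambda$. ∎

**Proof of Lemma 4(2).** Apply Lemma 8 with $\psi(x)=x$, with $U$ the unit vectors orthogonal to $a_i$, and with
$$y_t=Av_t\,\mathbf 1\{i\in S_t,\ S_t\text{ good}\}.$$
Here $M\lesssim(1+\tau)\sqrt s\le\varepsilon\sqrt n$. For $w\in U$, the variable $\langle w,Av_t\rangle$ does not involve $V_{it}$. Since $\mathbb{E}V_{jt}^2\le\theta(1+\tau)^2$,
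$$\mathbb{E}\langle w,y_t\rangle^2\le\theta\cdot\theta(1+\tau)^2\|A\|^2\le\theta\varepsilon^2 .$$
Thus $\Sigma_0\le\varepsilon\sqrt n$. The claim follows because all supports are good with high probability.

**Proof of Lemma 4(1).** Fix a unit $u$ with $\|A^\top u\|_\infty\le r$. Let $y=A^\top u$, and let $v$ be distributed as a column of $V$. We show that
$$\mathbb{E}\big(|\langle y,v\rangle|-(r+0.01)\tau\big)_+^2\le\theta\,(1+2L^6\varepsilon^2).\tag{19}$$
The claim then follows from Lemma 8, applied to the vectors $Av_t\mathbf 1\{S_t\text{ good}\}$ with $\psi(x)=(|x|-(r+0.01)\tau)_+$.

*The large coordinates of $y$.* Put $\eta=\tau/(L^3(1+\tau))$. By (3), $\eta\ge2\sqrt\kappa$. Let $x_i=\operatorname{sgn}(y_i)(|y_i|-\eta)_+$. Since $\|Ax\|^2\le\|x\|^2+\mu\|x\|_1^2$,
$$\|x\|^2+\eta\|x\|_1=\langle x,y\rangle\le\|Ax\|\le\|x\|+\sqrt\mu\,\|x\|_1 .$$
Hence $\|x\|^2+\frac\eta2\|x\|_1\le\|x\|$. This gives $\|x\|\le1$ and $\|x\|_1\le1/(2\eta)$. Because $\theta\le\kappa\le\eta^2$, we obtain
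$$\|x\|^2+\theta\|x\|_1^2\le\|x\|^2+\tfrac\eta2\|x\|_1\le1,\qquad\theta\tau^2\|x\|_1^2\le L^6\varepsilon^2 .\tag{20}$$

Order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. The event that $i$ is the first index with $v_i\ne0$ has probability at most $\theta$. On this event $v_i=\xi+\tau\operatorname{sgn}\xi$. Since $|x_i|\le r$, the threshold absorbs the term $x_i\tau\operatorname{sgn}\xi$:
$$\big(|\langle x,v\rangle|-r\tau\big)_+\le\Big|x_i\xi+\sum_{j>i}x_jv_j\Big| .$$
The later coordinates remain independent and centered. Also $\sum_{i<j}x_j^2\le\frac12\|x\|_1^2$. With (20), this gives
$$\mathbb{E}\big(|\langle x,v\rangle|-r\tau\big)_+^2\le\theta\sum_i\Big(x_i^2+\theta(1+\tau)^2\sum_{j>i}x_j^2\Big)\le\theta\big(\|x\|^2+\theta(1+\tau^2)\|x\|_1^2\big)\le\theta\,(1+L^6\varepsilon^2).$$

*The small coordinates of $y$.* The terms of $\langle y-x,v\rangle$ are independent, centered, and bounded by $\eta L(1+\tau)=\tau/L^2$. Their total variance is at most $\theta(1+\tau)^2\|A\|^2\le\varepsilon^2\le\tau^2/L^2$. By Bernstein's inequality, $|\langle y-x,v\rangle|\le0.01\tau$ outside an event of probability at most $2e^{-cL^2}\le T^{-10}$.

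Outside that event, the integrand in (19) is at most $(|\langle x,v\rangle|-r\tau)_+^2$. The event itself contributes at most $T^{-10}m^2L^2(1+\tau)^2\le\theta\varepsilon^2$. This proves (19). ∎
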